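\documentclass{article}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]

\newcommand\F{\mathcal{F}}
\newcommand\R{\mathbb{R}}
\renewcommand\P{\mathbb{P}}
\newcommand\x{\mathbf{x}}
\newcommand\y{\mathbf{y}}
\newcommand\z{\mathbf{z}}
\newcommand\q{\mathbf{q}}
\newcommand\f{\mathbf{f}}
\renewcommand\u{\mathbf{u}}
\newcommand\X{\mathbf{X}}
\newcommand\U{\mathbf{U}}
\newcommand\V{\mathbf{V}}
\newcommand\lD{\ell^{\mathrm{Discrete}}}
\newcommand\lU{\ell^{\mathrm{Uniform}}}
\newcommand\lS{\ell^{\mathrm{Sample}}}
\newcommand\lM{\ell^{\mathrm{MILP}}}

\title{A Short Validity Proof for Automated Confidence Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

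\begin{abstract}
Phan and Learned-Miller compute lower confidence bounds for distributions on $[0,1]$ by solving randomly generated mixed-integer linear programs. Their main theorem links the output to an optimal bound through three intermediate bounds, and deduces validity from this chain and a union bound. We give a simpler proof of the whole theorem. Validity does not need the chain: the true distribution, rounded up to a grid, is feasible for the program unless the observed statistic ranks among the top $K$ of $N+1$ i.i.d.\ values. The links of the chain follow in a few lines each from the defining property of the quantile function. The proof also shows that one program, with any number $N$ of simulated samples, is enough.
\end{abstract}

\section{Introduction}

\subsection{Goals}

Our subject is the validity of the computer-generated confidence bounds of Phan and Learned-Miller~\cite{PL}. The data $\X=(X_1,\dots,X_n)$ are i.i.d.\ from an unknown distribution $F$ in a known set $\F$, and $\theta:\F\to\R$ is the parameter of interest. Vectors are set in bold, and $\x$ stands for an observed value of $\X$.

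\begin{definition}[Valid bound]
Let $\U$ be simulation noise independent of $\X$. A function $\ell(\X,\U)$ is a \emph{valid $(1-\alpha)$ lower confidence bound} if $\P_{F,\U}(\ell(\X,\U)\le\theta(F))\ge1-\alpha$ for every $F\in\F$.
\end{definition}

A function $g$ is \emph{ordered by} a statistic $T$ if $g(\x)\le g(\y)$ whenever $T(\x)\le T(\y)$. Among the non-randomized valid bounds ordered by $T$ there is a largest one, $b_T$, which goes back to Buehler~\cite{Buehler}. In~\cite{PL} it is approximated by a mixed-integer linear program (MILP), in four steps:
\[
b_T\ \longrightarrow\ \lD\ \longrightarrow\ \lU\ \longrightarrow\ \lS\ \longrightarrow\ \lM .
\]
The main result there~\cite[Theorem 3.1]{PL} controls each step and concludes that the output is valid. That conclusion is reached by passing through every step. It uses two sample-approximation bounds adapted from~\cite{LA}, and a union bound that splits $\alpha$ between the data and the simulation.

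\emph{Our proof rests on the observation that the MILP inverts a Monte Carlo test. At the true distribution, its simulated samples and the data are identically distributed, so they can be compared by rank, with no need to estimate any probability.}

\subsection{Results}

The MILP uses $N$ simulated samples and requires $K$ of them to have a statistic at least as large as the observed one.

\begin{enumerate}
\item \textbf{Validity.} The output exceeds $\theta(F)$ with probability at most $K/(N+1)$ (Theorem~\ref{thm:single}). The proof exhibits one feasible point and counts ranks. It does not involve $b_T$, $\lD$, $\lU$, a concentration inequality or a union bound.
\item \textbf{The Full Theorem.} We prove every assertion of \cite[Theorem 3.1]{PL} (Theorem~\ref{thm:main}). A single equivalence, \eqref{eq:Q} below, gives the validity of $b_T$, the conversion to a chance constraint and the correctness of the MILP encoding.
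\end{enumerate}

\textbf{Additional Benefit.} One MILP with $K=\lfloor\alpha(N+1)\rfloor$ is valid for every $N$. The experiments in~\cite{PL} use $\alpha=0.1$ and $N=100$, and report the minimum of ten programs with $K=9$. One program with $K=10$ suffices. If it reuses one of the ten noise arrays and all programs are solved exactly, its bound is never smaller.

\textbf{Limitations.}
\begin{itemize}
\item The rank argument is the classical one for Monte Carlo tests~\cite{Dwass,Barnard,Dufour}. Our contribution is to see that it applies to this program and replaces the earlier analysis.
\item Part (b) of Theorem~\ref{thm:main} is a statement about binomial tails. For it we quote the same two textbook facts as~\cite{PL}. Nothing else depends on part (b), and no other result is quoted.
\item Two definitions in~\cite{PL} need a small correction for the theorem to hold. We state these in Sections~\ref{sec:sample} and~\ref{sec:milp}. Neither restricts the theorem.
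\end{itemize}

Section~\ref{sec:opt} recalls the optimal bound. Section~\ref{sec:lower} defines its four approximations and states the two theorems. The program, the proofs and the related work are in the appendices.

\section{The \texorpdfstring{$T$}{T}-Optimal Confidence Bound}
\label{sec:opt}

We identify a distribution with its CDF and write $F^{\ge}(y):=\P_F(X\ge y)$. Statistics are Borel functions, and $\inf\emptyset=\infty$. Each coverage claim below is proved by exhibiting a Borel event on which the claimed inequality holds, so the measurability of the bounds themselves plays no role.

\subsection{Definition}

\begin{definition}[$T$-optimal bound]
For a statistic $T:\R^n\to\R$ and a level $a\in(0,1)$, put
\[
p_F(\x):=\P_F(T(\X)\ge T(\x)),\qquad
b_T(\x,a):=\inf\{\theta(F):F\in\F,\ p_F(\x)>a\}.
\]
\end{definition}

Our only tool is the upper quantile function. The function $F^{\ge}$ is non-increasing and left-continuous, with limits $1$ and $0$. For $u\in(0,1)$ the set $\{y:F^{\ge}(y)\ge u\}$ is therefore a closed half-line. Calling its endpoint $Q_F(u)$, we have
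\begin{equation}
\label{eq:Q}
y\le Q_F(u)\iff u\le F^{\ge}(y).
\end{equation}
If $V$ is uniform on $(0,1)$, then \eqref{eq:Q} gives $\P(Q_F(V)\ge y)=F^{\ge}(y)$, so $Q_F(V)$ has distribution $F$. When $F$ is supported on $[0,1]$, the definition also works at $u=1$, and $Q_F$ takes values in $[0,1]$.

\subsection{Validity and \texorpdfstring{$T$}{T}-Optimality}

The next result is classical~\cite{Buehler,JD,LK} and appears as Theorems 2.1 and 2.2 of~\cite{PL}. We include its proof to keep the paper self-contained.

\begin{theorem}[Validity and optimality]
\label{thm:buehler}
For any $\F$, $\theta$ and $T$, the function $b_T(\cdot,a)$ is a valid $(1-a)$ lower confidence bound ordered by $T$. Every non-randomized bound $g$ with these two properties satisfies $g(\x)\le b_T(\x,a)$ for all $\x$.
\end{theorem}

\section{Lower Bounds of the \texorpdfstring{$T$}{T}-Optimal Bound}
\label{sec:lower}

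Write $\y\preceq\z$ if the inequality holds coordinatewise after both vectors are sorted. For the rest of the paper we make the assumptions of \cite[Theorem 3.1]{PL}:
\begin{itemize}
\item $\F$ consists of all distributions on $[0,1]$.
\item $\theta$ is monotone: $\theta(F)\ge\theta(G)$ whenever the CDFs satisfy $F\le G$ pointwise.
\item $T$ is \emph{monotonic}: $\y\preceq\z$ implies $T(\y)\le T(\z)$. Equivalently, $T$ is symmetric and non-decreasing in each coordinate.
\end{itemize}
We apply $Q_F$ and $F^{\ge}$ to vectors coordinatewise, and define the \emph{simulated statistic}
\[
T_F(\u):=T(Q_F(\u)),\qquad \u\in(0,1]^n .
\]
Let $\V$ be uniform on $(0,1]^n$. Then $Q_F(\V)$ is an i.i.d.\ sample from $F$, so
\begin{equation}
\label{eq:law}
T_F(\V)\ \text{has the same distribution as}\ T(\X)\ \text{under } F.
\end{equation}

\subsection{Discretization}

Fix an integer $m\ge1$. Given $0=f_0\le f_1\le\dots\le f_m=1$, the \emph{grid distribution} $H_\f$ puts mass $f_k-f_{k-1}$ at $k/m$ for $1\le k\le m$. Let $H_\f^-$ be $H_\f$ shifted left by $1/m$. Define
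\[
\Delta_m:=\sup_\f\big(\theta(H_\f)-\theta(H^-_\f)\big),\qquad
\lD(\x,a):=\inf\{\theta(H_\f):p_{H_\f}(\x)>a\}-\Delta_m .
\]
Monotonicity of $\theta$ gives $0\le\Delta_m<\infty$. For the mean, $\Delta_m=1/m$.

\begin{lemma}[Rounding]
\label{lem:round}
For every $F\in\F$ there is a grid distribution $F^+$ such that $\theta(F^+)-\Delta_m\le\theta(F)$ and $T_{F^+}(\u)\ge T_F(\u)$ for all $\u$.
\end{lemma}

\subsection{The Chance-constrained Program}

Let $E(F,\u,\x)$ be the condition that some $\y\in(-\infty,1]^n$ satisfies $T(\y)\ge T(\x)$ and $\u\preceq F^{\ge}(\y)$. The chance-constrained bound is
\[
\lU(\x,a):=\inf\{\theta(H_\f):\P_\V(E(H_\f,\V,\x))>a\}-\Delta_m .
\]
The quantifier over $\y$ can be removed for each $\u$ separately, because $Q_F(\u)$ is always the best choice.

\begin{lemma}[Best witness]
\label{lem:witness}
For $F\in\F$, the condition $E(F,\u,\x)$ holds if and only if $T_F(\u)\ge T(\x)$.
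\end{lemma}

\subsection{Sample Approximation}
\label{sec:sample}

Fix an integer $N\ge1$ and $\epsilon\in[0,1]$, and let $K:=\lceil N\epsilon\rceil$. Let $\U$ be an array whose rows $\U^1,\dots,\U^N$ are i.i.d.\ copies of $\V$, independent of $\X$. The sampled program requires $E(H_\f,\U^i,\x)$ to hold for at least $N\epsilon$ rows. By Lemma~\ref{lem:witness}, its value is\footnote{The term $-\Delta_m$ is missing from the display in \cite[Lemma 3.4]{PL}, although it is present in $\lU$ and $\lM$, with which $\lS$ is compared. It is needed: for the mean and $\x=\mathbf 0$, omitting it gives $\lS=1/m>0=\lU$.}
\begin{equation}
\label{eq:sample}
\lS(\x,\U)=\inf\{\theta(H_\f):S_{H_\f}(\x,\U)\ge K\}-\Delta_m,
\qquad
S_F(\x,\U):=\#\{i:T_F(\U^i)\ge T(\x)\}.
\end{equation}

The algorithm of~\cite{PL} chooses $\delta\in(0,\alpha)$, solves the program for $M\ge1$ independent arrays $\U(1),\dots,\U(M)$, and keeps the smallest value. Its parameters follow one of two options:
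\begin{itemize}
\item[(A)] $\tau:=\alpha-\delta-\epsilon>0$ and $N\ge\ln(1/\delta)/(2\tau^2)$, with $M=1$.
\item[(B)] $\epsilon\le\alpha-\delta$, $N\epsilon$ is an integer, and $M\ge\log_2(1/\delta)$.
\end{itemize}

\subsection{Mixed-Integer Linear Program}
\label{sec:milp}

Appendix~\ref{app:algo} gives the program of~\cite{PL} and defines its output $\lM(\x,\U)$ for a solver gap $\gamma\ge0$. The program switches off a row by requiring only $T(\y)\ge0$ for it, and so presupposes that $T(1,\dots,1)\ge0$. We arrange this by adding a constant to $T$, which changes none of the other bounds.

\begin{lemma}[MILP bound]
\label{lem:milp}
For all $\x$ and $\U$,
\[
\lM(\x,\U)\le\lS(\x,\U)\le1-\frac{1-\lM(\x,\U)}{1+\gamma}.
\]
\end{lemma}

\subsection{Analysis}

\begin{theorem}[One program suffices]
\label{thm:single}
For all $m,N\ge1$, $0\le K\le N$, $\gamma\ge0$ and $F\in\F$,
\[
\P_{F,\U}\big(\lM(\X,\U)\le\theta(F)\big)\ge1-\frac{K}{N+1}.
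\]
\end{theorem}

\begin{theorem}[{\cite[Theorem 3.1]{PL}}]
\label{thm:main}
Let $0<\delta<\alpha<1$, $m\ge1$ and $\gamma\ge0$, and let $\epsilon,N,M$ follow option (A) or (B). Then for all $\x\in\R^n$ and $F\in\F$:
\begin{enumerate}
\item[(a)] $\lM(\x,\U(s))\le\lS(\x,\U(s))\le1-\dfrac{1-\lM(\x,\U(s))}{1+\gamma}$ for $1\le s\le M$;
\item[(b)] $\P_\U\big(\min_s\lS(\x,\U(s))\le\lU(\x,\alpha-\delta)\big)\ge1-\delta$;
\item[(c)] $\lU(\x,\alpha-\delta)=\lD(\x,\alpha-\delta)$;
\item[(d)] $\lD(\x,\alpha-\delta)\le b_T(\x,\alpha-\delta)\le\lD(\x,\alpha-\delta)+\Delta_m$;
\item[(e)] $\P_F\big(b_T(\X,\alpha-\delta)\le\theta(F)\big)\ge1-(\alpha-\delta)$;
\item[(f)] $\P_{F,\U}\big(\min_s\lM(\X,\U(s))\le\theta(F)\big)\ge1-\alpha$.
\end{enumerate}
\end{theorem}

Part (f) is the conclusion that justifies the algorithm. We obtain it from Theorem~\ref{thm:single} by checking that $K/(N+1)\le\alpha$, without using (b)--(e).

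\appendix

\section{The Complete Algorithm}
\label{app:algo}

This is the program of \cite[Appendix A]{PL}. Indices range over $1\le i\le N$, $1\le j\le n$ and $1\le k\le m$.

\begin{enumerate}
\item Sort each row $\U^i$ in non-increasing order. Since $T$ is symmetric, this does not change $T_F(\U^i)$.
\item Maximize $1-\theta(H_\f)$ over $0=f_0\le f_1\le\dots\le f_m=1$ and binary variables $z_i$, $w_{ijk}$, where $y^i_j:=1-\frac1m\sum_k w_{ijk}$, subject to
\begin{align}
&w_{ijk}\le w_{i,j,k+1}\ \ (k<m),\qquad w_{ijk}\ge w_{i,j+1,k}\ \ (j<n),\label{eq:c1}\\
&1-f_{k-1}\ge U^i_j\,(z_i-w_{ijk}),\label{eq:c2}\\
&T(\y^i)\ge z_i\,T(\x),\label{eq:c3}\\
&\textstyle\sum_i z_i\ge K.\label{eq:c4}
\end{align}
\item If the program is infeasible, set $\lM:=\infty$. Otherwise let $r^*$ be its optimal value. A solver with gap $\gamma$ returns a number $r$ with $r/(1+\gamma)\le r^*\le r$. Set $\lM:=1-r-\Delta_m$.
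\end{enumerate}

The program is linear when $\theta$ is the mean and $T$ is linear in the sorted sample. The proofs do not use linearity.

\section{Proofs}

\subsection{Proofs of Section~\ref{sec:opt}}

\begin{proof}[Proof of Theorem~\ref{thm:buehler}]
Let $G$ be the distribution of $T(\X)$ under $F$. Then $p_F(\X)=G^{\ge}(T(\X))$ is distributed as $G^{\ge}(Q_G(V))$, which is at least $V$ by \eqref{eq:Q}. So with probability at least $1-a$ we have $p_F(\X)>a$, and hence $b_T(\X,a)\le\theta(F)$. The bound is ordered by $T$ because its feasible set shrinks as $T(\x)$ grows.

If $g$ is ordered by $T$ and $g(\x)>\theta(F)$, then $\P_F(g(\X)>\theta(F))\ge p_F(\x)$. If $g$ is also valid, this forces $p_F(\x)\le a$. Thus $g(\x)\le\theta(F)$ for every $F$ that is feasible at $\x$.
\end{proof}

\subsection{Proofs of the Lemmas of Section~\ref{sec:lower}}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
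Let $X\sim F$, and let $F^+$ be the distribution of $X^+:=\max(1,\lceil mX\rceil)/m$. We have $X^+-1/m\le X\le X^+$. The first inequality and the monotonicity of $\theta$ give $\theta(F^+)-\Delta_m\le\theta(F)$. The second gives $Q_F\le Q_{F^+}$, and so $T_F\le T_{F^+}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:witness}]
If $T_F(\u)\ge T(\x)$, then $\y=Q_F(\u)$ is a witness for $E$ by \eqref{eq:Q}. Conversely, permute a witness $\y$ so that $u_j\le F^{\ge}(y_j)$ for all $j$. Then \eqref{eq:Q} gives $y_j\le Q_F(u_j)$, and so $T(\x)\le T(\y)\le T_F(\u)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:milp}]
Fix $\f$ and a row $i$. The vector $\q:=Q_{H_\f}(\U^i)$ is non-decreasing, with entries in $\{1/m,\dots,1\}$. Constraint \eqref{eq:c1} says exactly that $\y^i$ is a non-decreasing vector with entries in $\{0,1/m,\dots,1\}$, encoded by $w_{ijk}=\mathbb I[k/m>y^i_j]$.

The choice $z_i=0$ is always available, with $\y^i=(1,\dots,1)$. For $z_i=1$, constraint \eqref{eq:c2} says that $H_\f^{\ge}(k/m)=1-f_{k-1}\ge U^i_j$ whenever $k/m\le y^i_j$. By \eqref{eq:Q} this means $\y^i\le\q$ coordinatewise. The best choice for \eqref{eq:c3} is then $\y^i=\q$, so $z_i=1$ is available exactly when $T_{H_\f}(\U^i)\ge T(\x)$.

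For fixed $\f$ the rows interact only through \eqref{eq:c4}. Hence $\f$ extends to a feasible point if and only if $S_{H_\f}(\x,\U)\ge K$, which is the constraint in \eqref{eq:sample}. If there is no such $\f$, all three terms in the lemma are $\infty$. Otherwise $1-\lS=r^*+\Delta_m$ and $1-\lM=r+\Delta_m$. The lemma then reads
\[
\frac{r+\Delta_m}{1+\gamma}\le r^*+\Delta_m\le r+\Delta_m,
\]
which holds by the gap condition and $\Delta_m\ge0$.
\end{proof}

\subsection{Proofs of the Theorems of Section~\ref{sec:lower}}

\begin{proof}[Proof of Theorem~\ref{thm:single}]
By \eqref{eq:law}, the variables $Z_0:=T(\X)$ and $Z_i:=T_F(\U^i)$, $1\le i\le N$, are i.i.d. Call an index $i\in\{0,\dots,N\}$ \emph{high} if fewer than $K$ other indices $i'$ have $Z_{i'}\ge Z_i$. At most $K$ indices are high, since a high index of smallest value counts all the other high indices. By symmetry, the index $0$ is high with probability at most $K/(N+1)$.

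If $0$ is not high, then $S_F(\X,\U)\ge K$. By Lemma~\ref{lem:round}, $F^+$ is then feasible in \eqref{eq:sample}, and so
\[
\lM\le\lS\le\theta(F^+)-\Delta_m\le\theta(F).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part (a) is Lemma~\ref{lem:milp}, and part (e) is contained in Theorem~\ref{thm:buehler}.

\smallskip
(f) Apply Theorem~\ref{thm:single} to $\U(1)$. It remains to check that $K\le(N+1)\alpha$. Under (B) this holds because $K=N\epsilon$. Under (A) we have $(N+1)\tau\ge1-\delta$: this is clear if $\tau\ge1/2$, and otherwise $N\tau\ge2N\tau^2\ge\ln(1/\delta)\ge1-\delta$. Therefore
\[
(N+1)\alpha\ge N\epsilon+(N+1)\tau+\delta\ge N\epsilon+1>K.
\]

(c) By Lemma~\ref{lem:witness} and \eqref{eq:law}, $\P_\V(E(H_\f,\V,\x))=p_{H_\f}(\x)$. The two programs are thus the same.

\smallskip
(d) Grid distributions belong to $\F$, which gives the right inequality. For the left one, \eqref{eq:law} and Lemma~\ref{lem:round} give $p_{F^+}(\x)\ge p_F(\x)$. So whenever $F$ is feasible for $b_T$, the distribution $F^+$ is feasible for $\lD$, and $\lD\le\theta(F^+)-\Delta_m\le\theta(F)$.

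\smallskip
(b) We use two standard facts about $B\sim\mathrm{Binomial}(N,p)$. First, $\P(B\le N(p-\tau))\le e^{-2N\tau^2}$ for $\tau>0$~\cite{Hoeffding}. Second, if $Np$ is an integer, then $\P(B<Np)\le1/2$~\cite{KB}.

We may assume that $\lU(\x,\alpha-\delta)<\infty$. Let $H$ be a grid distribution feasible for it. The counts $S_H(\x,\U(s))$ are independent $\mathrm{Binomial}(N,p)$ variables with $p=p_H(\x)>\alpha-\delta$. The probability that all of them are below $N\epsilon$ is at most $e^{-2N\tau^2}\le\delta$ under (A). Under (B) it is at most $2^{-M}\le\delta$, because the binomial distribution increases stochastically with $p$ and $p>\epsilon$. So with probability at least $1-\delta$, $H$ is feasible in \eqref{eq:sample} for some $s$, in which case
\[
\min_s\lS(\x,\U(s))\le\theta(H)-\Delta_m .
\]
Apply this to feasible $H_1,H_2,\dots$ with $\theta(H_l)-\Delta_m\to\lU(\x,\alpha-\delta)$. By Fatou's lemma, with probability at least $1-\delta$ the display holds for infinitely many $l$. This proves (b).
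\end{proof}

\section{Connection to Monte Carlo Tests}

The quantity $\hat p_F:=(1+S_F(\X,\U))/(N+1)$ is the usual Monte Carlo $p$-value for the hypothesis that the data come from $F$~\cite{Dwass,Barnard}. The constraint in \eqref{eq:sample} reads $\hat p_{H_\f}>K/(N+1)$. So $\lS$ is the bound $b_T$ at level $K/(N+1)$, with the exact $p$-value replaced by the Monte Carlo one and the search restricted to the grid. The term $\Delta_m$ pays for the grid. The simulation needs no such correction, because $\hat p_F$ is itself a valid $p$-value.

\section{Related Works}

We know of no proof of Theorem~\ref{thm:main} other than the original one in~\cite{PL}. All four approximate bounds, the rounding to a grid and the MILP encoding come from that paper. Its conversion to a chance constraint builds on~\cite{PTL} and is proved as two separate inequalities between probabilities, one of them through the generalized inverse CDF. Lemma~\ref{lem:witness} is a pointwise form of that half, and it gives both. Our arguments for parts (b) and (d) are condensed versions of those in~\cite{PL}, where (b) is adapted from Luedtke and Ahmed~\cite{LA}. The limiting step in (b) avoids assuming that the infimum is attained.

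The construction of $b_T$ is due to Buehler~\cite{Buehler}, and it was justified in~\cite{JD,LK}. Our proof of Theorem~\ref{thm:buehler} is the standard one; see also \cite[Theorem 1]{Li}. Li~\cite{Li} computes certified approximations of such bounds and, like~\cite{PL}, reserves part of $\alpha$ for simulation error.

The rank argument is due to Dwass~\cite{Dwass} and Barnard~\cite{Barnard}, and Dufour~\cite{Dufour} extended it to nuisance parameters. Confidence sets that reuse one set of simulations for every candidate distribution are studied by Harrison~\cite{Harrison}, Awan and Wang~\cite[Theorem 3.6]{AW}, and Glazer and Stark~\cite{GS}. These are the closest antecedents of Theorem~\ref{thm:single}, which is an instance of their principle once Lemmas~\ref{lem:round}--\ref{lem:milp} are in place. Guille-Escuret and Ndiaye~\cite{GN} express a finite-sample confidence region for regression as a MILP with a similar counting constraint.

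\end{document}
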